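\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\DeclareMathOperator{\Conv}{Conv}
\DeclareMathOperator{\round}{round}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Exact Resilient Multi-Dimensional Consensus in Polynomially Many Steps on Unknown Robust Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study consensus on vectors in $\mathbb R^d$ among $N$ synchronous agents that do not know the network topology, when each benign agent has at most $F$ Byzantine neighbors. On $((d+1)F+1)$-robust networks, the safe kernel algorithm gives asymptotic agreement in the convex hull of the benign initial states. We give a deterministic algorithm with which the benign agents hold \emph{exactly} the same point of this hull after $O(N^5)$ steps, whatever the dimension and the initial states. If $N$ is known, it works on every directed or undirected $((\lceil d/2\rceil+1)F+1)$-robust network. For $d\ge2$ and $F\ge1$, no smaller robustness guarantees even asymptotic agreement. If $N$ is unknown, a non-terminating variant reaches exact agreement in $O(N^5)$ steps under $((\lfloor d/2\rfloor+2)F+1)$-robustness. The agents use their labels and memory, and the message length and local computation are exponential.
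\end{abstract}

\section{Introduction}

Many tasks in networked systems require the agents to settle on one common value. If some agents are compromised, they can steer an averaging protocol or keep it from converging. A resilient protocol must bring the benign agents to a value that their own data justify.

For scalar states, this is achieved by discarding extreme values \citep{dolev}, and network robustness describes the graphs on which that idea works \citep{leblanc}. For vectors, the value should lie in the convex hull of the benign initial states. \citet{mendes} and \citet{vaidyagarg} solved this problem on complete graphs by intersecting convex hulls, and \citet{vaidya} gave an iterative algorithm for incomplete graphs. Our starting point is the main theorem of \citet{yan19}; see also \citet{yan22}. It states that their safe kernel algorithm converges exponentially in two cases: under $F$-local attacks on $((d+1)F+1)$-robust networks, and under $F$-total attacks on $(dF+1,F+1)$-robust networks. The agents need no knowledge of the topology. Later work made the individual updates cheaper \citep{shabbir,dutta}, and a recent preprint gives a randomized polynomial-time algorithm for the Tverberg points that such updates can use \citep{tverberg26}.

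The agreement in these iterative schemes is asymptotic. For example, let $F\ge1$, and let all agents but one in a large fault-free complete graph start at the same point. Under the safe kernel rule they stay there, and the remaining agent never arrives, because it keeps a positive weight on its own state.

The finite-time results that we know of concern other settings. \citet{sundaram} and \citet{tseng} assume a known topology and a bound on the total number of faults. The latter try the possible fault sets one after another, which takes exponentially many steps. \citet{dibaji18} obtain almost sure agreement on scalar integers by randomization, and \citet{usevitch} treat scalars in continuous time. \citet{dibaji19} retrieve all initial values, which requires strong robustness. Can exact agreement be reached deterministically, in polynomially many steps, on an unknown network that is merely robust?

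We show that it can. The obstacle is that a single agent has no evident way to send a message reliably across such a network. Our agents therefore relay messages under all guesses of a trustworthy set at once, and follow a weighted quantile of the results. An adversary that prevents agreement must give up a $1/(5N)$ fraction of the total weight, while the correct guess never loses any. This gives exact agreement on one bit in $O(N^5)$ steps on every $(2F+1)$-robust network (Theorem~\ref{thm:bit}). From it we obtain the following results for $F$-local Byzantine attacks.
\begin{itemize}
\item If $N$ is known, exact agreement in the benign convex hull takes $O(N^5)$ steps on every $((\lceil d/2\rceil+1)F+1)$-robust network (Theorem~\ref{thm:main}). For $d\ge2$, this one condition is implied by each of the two conditions of \citet{yan19}. For $d\ge2$ and $F\ge1$, the robustness cannot be lowered (Proposition~\ref{prop:lower}).
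\item If $N$ is unknown, the states coincide from step $O(N^5)$ on, provided that the network is $((\lfloor d/2\rfloor+2)F+1)$-robust (Theorem~\ref{thm:unknown}). This covers the $F$-local condition of \citet{yan19} for every $d$.
\end{itemize}
These gains have a cost. The safe kernel algorithm sends one vector per step and stores nothing else. Ours use labels, memory, and exponentially long messages and computations. Only the number of communication steps is polynomial.

Several ingredients are borrowed. Our flooding rule is certified propagation \citep{koo}, and our halving routine is a Byzantine version of the amortized midpoint rule \citep{charron}. The phases follow the phase king protocol \citep{berman}, and the weights are in the spirit of the weighted majority algorithm \citep{littlestone}. The passage from bits to tables follows the pattern of \citet{turpin}, and the last step uses Helly's theorem, as the safe kernel does.

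\textit{Notations:} $\Conv(P)$ is the convex hull of $P$. We put $\round(v)=1$ if $v\ge1/2$, and $\round(v)=0$ otherwise. Binary strings of equal length are ordered lexicographically.

\section{Preliminaries}

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with $\mathcal V=\{1,\dots,N\}$. The \emph{neighbors} of agent $i$ are the agents from which it receives messages. An undirected edge counts in both directions.

\begin{definition}[\citealp{leblanc}]
The network is \emph{$r$-robust} if, of any two disjoint nonempty subsets of $\mathcal V$, at least one contains an agent with at least $r$ neighbors outside that subset.
\end{definition}

Every $(r,s)$-robust network with $s\ge1$ is $r$-robust, and this is all we need of the two-parameter notion. We also use Helly's theorem \citep{danzer}: finitely many convex sets in $\mathbb R^d$ have a common point if every $d+1$ or fewer of them do.

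\section{Problem Formulation}

Time is synchronous. In each step, an agent sends a finite list of real numbers on its outgoing edges, receives the messages of its neighbors, and computes. It knows $d$, $F$, its own label, and the label of the neighbor that sent each message. It knows nothing else about $\mathcal E$. Except in Section~\ref{sec:unknown}, it also knows $N$.

Agent $i$ has a state $x^i(k)\in\mathbb R^d$ and may store auxiliary variables. Let $\Omega(k)$ be the convex hull of the benign states at time $k$. We ask for two properties.
\begin{enumerate}
\item \emph{Exact agreement by step $K$:} there is a point $\hat x$ such that $x^i(k)=\hat x$ for all benign $i$ and all $k\ge K$.
\item \emph{Validity:} $x^i(k)\in\Omega(0)$ for all benign $i$ and all $k$.
\end{enumerate}

\subsection{Attack model}

The agents are split into a fixed set $\mathcal F$ of faulty agents and a nonempty set $\mathcal B$ of benign agents. The attack is \emph{$F$-local} if every benign agent has at most $F$ faulty neighbors. This includes the \emph{$F$-total} case $|\mathcal F|\le F$. We assume an $F$-local attack throughout.

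Faulty agents know the whole execution, may collude, and may send different messages to different agents. A missing or malformed number is read as $0$. A missing or malformed token or table is treated as not sent.

\section{An Exact Resilient Consensus Strategy}

We begin with three routines. Ties are broken by any fixed rule, and many instances may run in parallel.

\medskip\noindent\textbf{Flood} ($N$ steps). Some agents start with an item, such as a token or a table. In each step, every agent that holds an item sends it. An agent without an item adopts one that it receives from at least $F+1$ neighbors in that step. An agent is \emph{reached} if it holds an item at the end.

\medskip\noindent\textbf{Bracket} ($N$ steps). Agent $i$ has a number $v_i$ and sets $\ell_i=u_i=v_i$. In each step it sends both. It raises $u_i$ to the $(F+1)$-th largest $u$-value received, if that value exists and is larger. In the same way, it lowers $\ell_i$ to the $(F+1)$-th smallest $\ell$-value received. A \emph{halving} is a Bracket followed by $v_i\leftarrow(\ell_i+u_i)/2$.

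\medskip\noindent\textbf{Share$(S)$}, for a \emph{guess} $S\subseteq\mathcal V$ ($2N$ steps). A \emph{table} has one entry, possibly blank, for each label. Each agent $i\in S$ starts with a table whose only nonblank entry is its own value, in position $i$. For $N$ steps it sends its table and fills its blank entries from the tables of its neighbors in $S$. The members of $S$ then flood their tables. An agent that is not reached takes the blank table.

\medskip
Algorithm~\ref{alg:bit} agrees on one bit. Throughout, $\theta=1/(5N)$.

\begin{algorithm}[ht]
\caption{Agreement on one bit, at agent $i$}\label{alg:bit}
Start with the input bit $b_i$ and with weights $w_i(S)=1$ for all $S\subseteq\mathcal V$. Repeat the following \emph{cycle} $4N^2$ times, then output $b_i$.
\begin{enumerate}
\item Let $h_i(S,j)$ be the empty string, for every guess $S$ and label $j$.
\item For each pair $(c,p)\in\mathcal V\times\{\theta,2\theta,\dots,1\}$, in a fixed order, run a \emph{phase}:
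\begin{enumerate}
\item Apply two halvings to $b_i$ and call the result $g_i$. The \emph{proposal} is $s_i=\round(g_i)$.
\item For all $S$ in parallel, run Share$(S)$ on the proposals. Let $t_i(S,j)$ be the bit in position $j$, with blanks read as $0$.
\item For all $S$ and $j$ in parallel, apply two halvings to $t_i(S,j)$ and call the result $\tilde t_i(S,j)$. Append $\round(\tilde t_i(S,j))$ to $h_i(S,j)$.
\item Let $\tau_i$ be the smallest string of the current length such that
\[
\sum_{S:\ h_i(S,c)\le\tau_i}w_i(S)\ \ge\ p\sum_S w_i(S).
\]
If $g_i\in\{0,1\}$, set $b_i=g_i$. Otherwise set $b_i$ to the last bit of $\tau_i$.
\end{enumerate}
\item Agent $i$ \emph{vouches} for $S$ if $i\in S$ and $\tilde t_i(S,j)=t_i(S,j)$ for all $j$ in all phases of this cycle. For all $S$ in parallel, the agents that vouch for $S$ flood a token. If $i$ is not reached, it sets $w_i(S)=0$.
\item For all $S$ in parallel, update $w_i(S)$ by $4N$ halvings.
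\end{enumerate}
\end{algorithm}

\begin{remark}
In phase $(c,p)$, the undecided agents try to adopt the proposal of agent $c$. They take the quantile over the whole reported histories of $c$, rather than over its latest bit. The guesses that report $c$ correctly then stay in one block of the ordering, and we will show that some phase selects that block unless many guesses are exposed.
\end{remark}

Algorithm~\ref{alg:vec} agrees on a list of tables of initial states and extracts a point from it. For the purpose of Bracket, an entry $x$ is encoded as $(1,x)\in\mathbb R^{d+1}$, and a blank as the zero vector. The state stays at $x^i(0)$ until the last step.

\begin{algorithm}[ht]
\caption{Exact resilient consensus, at agent $i$}\label{alg:vec}
Run Steps 1--4 for all $S\subseteq\mathcal V$ in parallel.
\begin{enumerate}
\item Run Share$(S)$ on the initial states.
\item Run Bracket on every coordinate of the resulting table. Agent $i$ is \emph{sure} if $i\in S$ and $\ell_i=u_i$ in every coordinate.
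\item Run three floods in turn:
\begin{enumerate}
\item the agents that are not sure flood a token;
\item the agents not reached in (a) flood a token;
\item the sure agents flood their tables.
\end{enumerate}
\item Run Algorithm~\ref{alg:bit}, with input $1$ if reached in (b) and $0$ otherwise. If the output is $1$, \emph{accept} $S$, and let $C_S$ be the convex hull of the entries of the table obtained in (c).
\item Call an accepted guess $S$ \emph{central} if $C_S\cap C_{S_1}\cap\dots\cap C_{S_d}\ne\varnothing$ for all accepted $S_1,\dots,S_d$, not necessarily distinct. Move to the lexicographically smallest point of
\[
\mathcal R=\bigcap_{S\text{ central}}C_S
\]
and stop.
\end{enumerate}
\end{algorithm}

\section{Algorithm Analysis}

\subsection{The basic routines}

Call a set $A\subseteq\mathcal B$ \emph{closed} if it is nonempty and each of its agents has at most $F$ benign neighbors outside $A$. Robustness enters the correctness proofs only through the next lemma.

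\begin{lemma}\label{lm:closed}
Let the network be $((q+1)F+1)$-robust, with $q\ge1$. The subgraph induced by $\mathcal B$ has exactly one strongly connected component $S^*$ whose agents have no benign neighbors outside it. This set is closed, and any $2q$ or fewer closed sets have a common agent in $S^*$.
\end{lemma}

\begin{proof}
Suppose that some family of at most $2q$ closed sets has empty intersection, and take a minimal one. Split it into two nonempty groups of at most $q$ sets. The intersections of the two groups are disjoint, and they are nonempty by minimality. An agent in either intersection has at most $qF$ benign neighbors outside it, and at most $F$ faulty neighbors. This contradicts robustness. Hence any $2q$ or fewer closed sets intersect.

Every finite digraph has a strongly connected component with no incoming edge. In the benign subgraph each such component is closed, so there is only one. If $A$ is closed, then $A\cap S^*$ is nonempty. It is also closed, because all benign neighbors of its agents lie in $S^*$. Applying the first paragraph to the sets $A\cap S^*$ completes the proof.
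\end{proof}

\begin{lemma}\label{lm:routines}
On a $(2F+1)$-robust network, the following hold.
\begin{enumerate}
\item In a Flood, every item held by a benign agent is the starting item of some benign agent.
\item If some benign agent is not reached, there is a closed set of agents that all started without an item. Consequently, if all agents of some closed set start with an item, then every benign agent is reached.
\item After a Bracket, the intervals $[\ell_i,u_i]$, $i\in\mathcal B$, have a common point. Each contains $v_i$ and lies in the range of the benign inputs. A halving keeps the benign values in that range and shrinks their spread by a factor of at least two.
\item After Share$(S)$, each benign $i\in S$ has its own value in position $i$. After Share$(S^*)$, all benign agents hold the table whose nonblank entries are exactly the values of the agents in $S^*$.
\end{enumerate}
\end{lemma}

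\begin{proof}
1) Among any $F+1$ neighbors of a benign agent, one is benign. Now use induction on the step.

2) Let $U_t$ be the set of benign agents without an item after $t$ steps. The $N+1$ sets $U_0\supseteq\dots\supseteq U_N$ are nonempty, so $U_t=U_{t+1}$ for some $t$. Then $U_t$ is closed. The consequence follows because any two closed sets intersect.

3) Let $[m,M]$ be the range of the benign inputs. The argument in 1) gives $m\le\ell_i\le v_i\le u_i\le M$. Suppose that $u_i<a<\ell_j$ at the end, for benign $i,j$ and some number $a$. The property $u\ge a$ spreads exactly like a token in a Flood, and it has not reached $i$. By 2), there is a closed set whose inputs are all below $a$. In the same way, there is a closed set whose inputs are all above $a$. These sets are disjoint, contradicting Lemma~\ref{lm:closed}. Hence the intervals have a common point $z$, and their midpoints lie in $[(m+z)/2,(z+M)/2]$.

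4) Nonblank entries are never overwritten, which gives the first claim. The set $S^*$ is benign and strongly connected, so its members all build the stated table. It is closed, so by 1) and 2) every benign agent obtains this table.
\end{proof}

\subsection{Agreement on one bit}

\begin{theorem}\label{thm:bit}
Let $N$ be known, and let the network be $(2F+1)$-robust. Under any $F$-local attack, Algorithm~\ref{alg:bit} takes at most $140N^5$ steps, and all benign agents output the same bit. This bit is the input of some benign agent.
\end{theorem}

\begin{proof}
A cycle has $5N^2$ phases of $6N$ steps, followed by $N+4N^2$ further steps. It therefore takes at most $35N^3$ steps, which gives the time bound.

If the benign bits are equal at the start of a phase, then every $g_i$ equals that bit, and no bit changes. It is thus enough to show that the bits become equal at some time. We fix an execution and argue in three parts.

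\medskip\noindent\emph{The weights.}
By Lemma~\ref{lm:routines}, in every phase all benign agents obtain the same bits $t_i(S^*,j)$, and the halvings leave these bits unchanged. So all agents of $S^*$ vouch for $S^*$, and their token reaches every benign agent. Hence $w_i(S^*)=1$ at all times.

At the start of a cycle, define
\[
\bar w(S)=\max_{i\in\mathcal B}w_i(S),\qquad W=\sum_S\bar w(S).
\]
Then $1\le W\le2^N$. Let $\mu=\bar w/W$, and let $\mu_i$ be $w_i$ normalized to total mass one. By Step 4, or by the initialization, $w_i(S)\ge\bar w(S)-2^{-4N}$ for every benign $i$. We also have $2^N2^{-4N}\le\theta$ and $\sum_Sw_i(S)\le W$. Therefore every family $\mathcal A$ of guesses satisfies
\begin{equation}\label{eq:close}
\mu_i(\mathcal A)\ge\mu(\mathcal A)-\theta\qquad(i\in\mathcal B).
\end{equation}

Let $\mathcal L$ be the family of guesses for which some benign agent vouches at the end of this cycle. If $S\notin\mathcal L$, no benign agent receives its token, so all benign weights of $S$ become $0$. No value $\bar w(S)$ increases. The value of $W$ after the cycle is therefore at most $\mu(\mathcal L)W$. If $\mu(\mathcal L)<1-\theta$ held in all $4N^2$ cycles, the final value would be less than
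\[
2^N(1-\theta)^{4N^2}\le2^Ne^{-4N/5}<1,
\]
which is impossible. From now on, consider a cycle with $\mu(\mathcal L)\ge1-\theta$.

\medskip\noindent\emph{The histories.}
Suppose that a benign agent $c$ vouches for $S$. In every phase, $\tilde t_c(S,j)$ equals the bit $t_c(S,j)$. After two halvings, every benign $\tilde t_i(S,j)$ is within $1/4$ of this bit, and so rounds to it. Thus, for $S\in\mathcal L$, all benign agents record the same strings. We write $h(S,j)$ for these strings at the end of the cycle. Moreover, $t_c(S,c)=s_c$ because $c\in S$. Hence $h(S,c)$ is the true string of proposals of $c$.

Choose a benign agent $c$ that vouches for guesses of total mass at least $\mu(\mathcal L)/N$. Let $\sigma$ be its string of proposals in the cycle, and put
\[
\alpha=\mu\{S\in\mathcal L:h(S,c)\le\sigma\},\qquad
\beta=\mu\{S\in\mathcal L:h(S,c)\ge\sigma\}.
\]
Every guess in $\mathcal L$ is counted at least once, and those for which $c$ vouches are counted twice. So $\alpha+\beta\ge(1-\theta)(1+1/N)$, and
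\[
(\alpha-\theta)-(1-\beta+\theta)\ \ge\ \frac1N-4\theta\ =\ \theta .
\]
Since $\alpha,\beta\le1$, there is a level $p\in\{\theta,2\theta,\dots,1\}$ with
\begin{equation}\label{eq:level}
1-\beta+\theta<p\le\alpha-\theta.
\end{equation}

\medskip\noindent\emph{The successful phase.}
Consider phase $(c,p)$ of this cycle, and let $\sigma'$ be the prefix of $\sigma$ that ends with this phase. Taking prefixes preserves weak lexicographic inequalities. By \eqref{eq:close} and \eqref{eq:level}, the strings that any benign agent $i$ holds in Step 2(d) satisfy
\begin{align*}
\mu_i\{S:h_i(S,c)\le\sigma'\}&\ge\alpha-\theta\ge p,\\
\mu_i\{S:h_i(S,c)<\sigma'\}&\le1-(\beta-\theta)<p.
\end{align*}
Hence $\tau_i=\sigma'$, whose last bit is the current proposal $s_c$. An agent with $g_i\notin\{0,1\}$ therefore sets $b_i=s_c$. If $g_i\in\{0,1\}$, then $|g_c-g_i|\le1/4$ gives $s_c=g_i$, so again $b_i=s_c$. All benign bits are now equal.
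\end{proof}

\subsection{Realizability}

We now check that Step 5 of Algorithm~\ref{alg:vec} is well defined and gives the same result at every benign agent.

\begin{lemma}\label{lm:tables}
On a $(2F+1)$-robust network, all benign agents accept the same guesses and obtain the same table for each accepted guess. For every accepted $S$, there is a closed set $A_S$ whose initial states all appear in the table of $S$. The guess $S^*$ is accepted, and its table consists of the initial states of $S^*$.
\end{lemma}

\begin{proof}
The accepted guesses agree by Theorem~\ref{thm:bit}. If $S$ is accepted, some benign agent had input $1$, so it was reached in flood (b). Then some benign agent started flood (b), and that agent was not reached in flood (a). By Lemma~\ref{lm:routines}, there is a closed set $A_S$ of sure agents.

The Bracket intervals of a sure agent are the single points given by its own table. Since the intervals intersect, all benign sure agents hold the same table. It contains the state of each of them, because they belong to $S$. As $A_S$ is closed, flood (c) delivers this table to every benign agent.

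For $S=S^*$, all benign tables coincide after Step 1, so the benign sure agents are exactly those of $S^*$. Flood (a) never enters $S^*$, since each of its agents has at most $F$ neighbors outside it. Thus all of $S^*$ starts flood (b), which reaches every benign agent. All benign inputs are $1$, and $S^*$ is accepted.
\end{proof}

\begin{lemma}\label{lm:kernel}
On a $((\lceil d/2\rceil+1)F+1)$-robust network, $\mathcal R$ is a nonempty compact subset of $\Omega(0)$.
\end{lemma}

\begin{proof}
Let $S_1,\dots,S_d$ be accepted. By Lemma~\ref{lm:closed} with $q=\lceil d/2\rceil$, the sets $A_{S_1},\dots,A_{S_d}$ share an agent of $S^*$. Its initial state lies in $C_{S^*}\cap C_{S_1}\cap\dots\cap C_{S_d}$. So $S^*$ is central, and $\mathcal R\subseteq C_{S^*}\subseteq\Omega(0)$.

Given at most $d+1$ central guesses, the centrality of any one of them shows that their hulls intersect. Helly's theorem gives $\mathcal R\ne\varnothing$. Finally, $\mathcal R$ is compact because it is a finite intersection of polytopes.
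\end{proof}

\subsection{Resiliency}

\begin{theorem}\label{thm:main}
Let the network be directed or undirected and $((\lceil d/2\rceil+1)F+1)$-robust, and let $N$ be known. Under any $F$-local attack and for any initial states in $\mathbb R^d$, Algorithm~\ref{alg:vec} satisfies validity and stops with exact agreement by step $146N^5$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lm:tables}, all benign agents compute the same set $\mathcal R$. By Lemma~\ref{lm:kernel}, its lexicographically smallest point exists and lies in $\Omega(0)$. Steps 1--3 take $6N$ steps, and Step 4 takes at most $140N^5$.
\end{proof}

\begin{remark}
For $d\ge2$ we have $\lceil d/2\rceil+1\le d$. Theorem~\ref{thm:main} then applies to all networks in both cases of \citet{yan19}. For $d=1$ it covers their $F$-local case, but not their $F$-total case.
\end{remark}

\begin{remark}
A message of Algorithm~\ref{alg:vec} contains $O(dN4^N)$ numbers. The proofs only need the family of guesses to contain $S^*$. In an undirected network $S^*=\mathcal B$, so under $F$-total attacks it suffices to use the guesses with $|S|\ge N-F$. A message then contains polynomially many numbers for each fixed $F$.
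\end{remark}

The next result shows that asking only for asymptotic agreement would not allow a smaller robustness.

\begin{proposition}\label{prop:lower}
Let $d\ge2$, $F\ge1$ and $r=(\lceil d/2\rceil+1)F$. There is an $N$ such that no deterministic algorithm in our model guarantees validity and convergence to a common point, under $F$-local attacks, on all undirected $r$-robust networks with $N$ agents.
\end{proposition}

\begin{proof}
Take cliques $V_0,\dots,V_d$, each made of $r$ blocks of $r$ agents. For each pair $\{a,b\}$ of distinct indices, add a set $H_{ab}$ of \emph{hubs}, made of $r$ groups of $F$ agents. Join the $t$-th group completely to the $t$-th blocks of $V_a$ and $V_b$. Call this graph $\mathcal G$. Put $Z_b=V_b\cup\bigcup_{a\ne b}H_{ab}$, and obtain $\mathcal G_b$ from $\mathcal G$ by making $Z_b$ a clique. Each agent outside $Z_b$ has the same neighbors in $\mathcal G_b$ as in $\mathcal G$, and at most $F$ of them lie in $Z_b$.

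We claim that $\mathcal G_b$ is $r$-robust. Suppose that $X_1$ and $X_2$ are disjoint and nonempty, and that each of their agents has fewer than $r$ neighbors outside its own set. Each set has the following two properties.
\begin{itemize}
\item If it meets a clique, it misses fewer than $r$ agents of that clique.
\item If it contains a hub of $H_{ac}$, it meets both $V_a$ and $V_c$.
\end{itemize}
Thus each set meets some $V_a$. No $V_a$ meets both sets, because $r^2\ge2r$. A set meeting $Z_b$ would contain a hub of every $H_{ab}$ and hence meet every $V_a$, so neither set meets $Z_b$. One of the sets, say $X_1$, is therefore disjoint from at least $\lceil d/2\rceil$ of the $d$ cliques $V_c$ with $c\ne b$, and also from $V_b$. For each of these $\lceil d/2\rceil+1$ indices $c$, an agent of $X_1\cap V_a$ has $F$ neighbors in $H_{ac}$, all outside $X_1$. This gives $r$ outside neighbors, a contradiction.

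Let $e_0,\dots,e_d$ be affinely independent. Give the agents of $V_a$ the initial state $e_a$, and those of $H_{ac}$ the state $e_{\min(a,c)}$. Run the algorithm on $\mathcal G$ without faults. The agents outside $Z_b$ behave identically on $\mathcal G_b$ when $Z_b$ is faulty and replays its messages from this run. There, $\Omega(0)=\Conv\{e_c:c\ne b\}$. Validity thus confines each agent of $V_a$ to
\[
\bigcap_{b\ne a}\Conv\{e_c:c\ne b\}=\{e_a\}.
\]
On $\mathcal G_2$, the benign cliques $V_0$ and $V_1$ stay at $e_0$ and $e_1$ forever.
\end{proof}

\subsection{Unknown network size}\label{sec:unknown}

When $N$ is unknown, the agents try the bounds $n=1,2,4,\dots$ in turn. The decision rule must then remain safe when $n$ is too small. Stage $n$ runs as follows.
\begin{enumerate}
\item Run Steps 1--4 of Algorithm~\ref{alg:vec} on the current states, with $n$ in place of $N$ and $\{1,\dots,n\}$ in place of $\mathcal V$. Agents with larger labels take part but belong to no guess. Let $P_i$ be the set of points in the tables that $i$ obtained for its accepted guesses.
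\item Consider, in parallel, all sets $Y=P_i\cap H$ with $H$ an open halfspace. The agents whose state lies in $Y$ flood a token. Then run Algorithm~\ref{alg:bit}, with input $1$ if reached and $0$ otherwise. Both routines use the bound $n$. The instance is named by $Y$, and an agent is silent in instances that it does not run. Call $Y$ \emph{refused} if the output is $0$.
\item Let $\mathcal R_i$ be the intersection of the sets $\Conv(P_i\setminus Y)$ over all refused $Y$. If it is nonempty, move to its lexicographically smallest point. Otherwise stay.
\end{enumerate}

\begin{theorem}\label{thm:unknown}
Let the network be $((\lfloor d/2\rfloor+2)F+1)$-robust. Under any $F$-local attack, this procedure satisfies validity and reaches exact agreement by step $O(N^5)$, without knowledge of $N$.
\end{theorem}

\begin{proof}
Consider any stage, and let $\Omega$ be the benign hull at its start. If $Y$ contains no benign state, no benign agent obtains its token. All benign participants then have input $0$, and silent benign agents are read as sending $0$. Step 2(a) of Algorithm~\ref{alg:bit} gives $g_i=0$ in every phase, so every benign participant refuses $Y$. This holds for every $n$.

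Given $z\notin\Omega$, choose an open halfspace $H$ that contains $z$ and is disjoint from $\Omega$. Then $Y=P_i\cap H$ is refused, and $z\notin\Conv(P_i\setminus Y)$. Hence $\mathcal R_i\subseteq\Omega$. This proves validity. It also shows that once the benign states are equal, they never change.

Now take the first stage with $n\ge N$. The proofs of Lemma~\ref{lm:routines}, Theorem~\ref{thm:bit} and Lemma~\ref{lm:tables} use $N$ only as an upper bound on the labels, so they apply with $n$. All benign agents thus have the same set $P=P_i$, which contains the states of $S^*$, and they refuse the same sets.

For a refused $Y$, some benign agent had input $0$. By Lemma~\ref{lm:routines}, there is a closed set whose states all lie outside $Y$. Apply Lemma~\ref{lm:closed} with $q=\lfloor d/2\rfloor+1$, so that $2q\ge d+1$. For any $d+1$ refused sets, it gives an agent of $S^*$ whose state lies in none of them. This state belongs to the corresponding hulls $\Conv(P\setminus Y)$. By Helly's theorem, the common set $\mathcal R_i$ is nonempty, and all benign agents move to the same point.

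Stage $n$ takes $O(n^5)$ steps, and the successful stage has $n<2N$. The total is $O(N^5)$.
\end{proof}

This variant does not detect that agreement has been reached. The stages continue with growing messages, although the states no longer move.

\section{Numerical Example}

We trace Algorithm~\ref{alg:vec} by hand on the example of \citet{yan19}. The network is the complete graph on five agents, which is $3$-robust, and $d=2$, $F=1$. Agents $2,\dots,5$ start at $(1,2)$, $(2,0)$, $(1,3)$ and $(2,4)$. Suppose that the faulty agent $1$ follows the protocol with the false state $(0,1)$.

If $|S|\le3$, at least two agents are not sure. Flood (a) then reaches everyone, and $S$ is not accepted. If $|S|\ge4$, flood (a) does not enter $S$, and $S$ is accepted. Any three accepted guesses share an agent, so all of them are central. Thus $\mathcal R$ is the intersection of the hulls of all four-point subsets, which is the safe kernel of the five points.

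The point $(1,2)$ lies in the hull of the other four points, so it belongs to $\mathcal R$. It is also the lexicographically smallest point of $\Omega(0)\supseteq\mathcal R$. All benign agents therefore stop at exactly $(1,2)$.

\section{Conclusion}

Labeled agents on an unknown robust network can agree exactly on a point of the benign convex hull in $O(N^5)$ steps, despite $F$-local Byzantine attacks. When $N$ is known and $d\ge2$, this needs no more robustness than asymptotic agreement does.

We have not tried to optimize the exponent $5$. The main open question is whether polynomially many steps can be combined with messages of polynomial length under $F$-local attacks.

\end{document}
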